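# Simplicial Clusters and the Sample Complexity of Replicable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is replicable if two runs on independent data, with the same random seed, usually return the same answer. Existing lower bounds for replicable learning in high dimension require the learner to decide in advance where to sample. This work removes that restriction for the task of selecting an $\varepsilon$-optimal arm in each of $k$ bandits with $m$ arms. With error probability $\delta$ and disagreement probability $\rho\ge\delta$, we prove that the optimal number of adaptive samples is

$$\Theta\Big(\frac{km\log(k/\delta)}{\varepsilon^2}+\frac{k^2\log^2m}{\varepsilon^2\rho^2}\Big).$$

The cost of replicability is thus additive, and only polylogarithmic in the number of arms. When this cost dominates and the arms are Gaussian, its asymptotic constant is $4/\pi$. The proof regards a learner as a Lipschitz push-forward model on a latent space of instances, where we show that simplicial clusters are exactly optimal. As consequences, we determine the adaptive complexity of the $N$-coin problem and, up to logarithms, that of replicable reinforcement learning with a generative model and a fixed discount factor.

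## 1. Introduction

Replicability (Impagliazzo et al., 2022) asks that an experiment reach the same conclusion when it is repeated on new data. It has been studied for mean estimation (Bun et al., 2023; Hopkins et al., 2024), testing (Aamand et al., 2026) and reinforcement learning (Karbasi et al., 2023; Hopkins et al., 2025). A task common to these settings is *selection*: given $k$ groups of $m$ noisy options, choose a nearly best option in every group.

The present paper asks how many samples replicable selection requires. Hopkins et al. (2024) showed that testing $N$ coins takes about $N^2/(\varepsilon\rho)^2$ tosses, provided that the tosses are allocated in advance. Hopkins et al. (2025) obtained the dependence $k^2m$, with a matching lower bound when all options are sampled in parallel. An experimenter, however, can concentrate on the options that look competitive. To our knowledge, it was unknown whether this freedom removes the quadratic dependence on $k$, or the factor $m$ that multiplies it.

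Our approach comes from generative modeling. Issenhuth et al. (2023) observe that a Lipschitz generator must leave a gap between the latent regions that it sends to different modes. The measure of this gap limits its precision. Through the Gaussian multi-bubble theorem (Milman and Neeman, 2022), they identify the best arrangement of regions as a *simplicial cluster*, the partition given by the largest coordinate. They then build this arrangement into their models.

In this paper, we carry that argument over to replicability. Once its seed is fixed, a learner maps an instance to a distribution over answers. The point masses play the role of modes, and replicability plays the role of precision. Under adaptive sampling the map is still Lipschitz, but for the $\ell_\infty$ norm, so a different multi-bubble theorem is needed. We prove one, and its extremal partition also yields the optimal algorithm. Our contributions are as follows.

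- We prove an exact multi-bubble inequality for the exponential measure and the $\ell_\infty$ distance. It gives a lower bound of order $k^2\log^2m/(\varepsilon\rho)^2$ for all adaptive learners.
- We give a polynomial-time learner that is optimal up to a universal constant in all five parameters. This settles replicable best-arm identification ($k=1$) and the adaptive $N$-coin problem ($m=2$).
- For Gaussian arms, we find the leading constant $4/\pi$.
- For Markov decision processes with $S$ states, $A$ actions and a fixed discount factor, we show that the replicable sample complexity with a generative model is $\widetilde\Theta((SA+S^2/\rho^2)/\varepsilon^2)$.

## 2. Related Work

### 2.1 Notation

**Data.** An instance has $k$ tasks with $m$ arms each. Arm $(s,a)$ returns independent $1$-sub-Gaussian samples with mean $\mu_{sa}\in[0,1]$. This covers all distributions on $[0,1]$ and unit-variance Gaussians. An answer $y\in[m]^k$ is $\varepsilon$-optimal if $\mu_{s,y_s}\ge\max_a\mu_{sa}-\varepsilon$ for every $s$. We write $e_y\in\mathbb R^{k\times m}$ for the indicator of the entries $(s,y_s)$, and $\Phi$ for the standard normal distribution function.

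**Replicable learners.** A learner with budget $T$ draws at most $T$ samples, choosing each arm in the light of earlier observations. It has a seed $r$ and may also use private randomness. We require two properties on every instance:

- its answer is $\varepsilon$-optimal with probability at least $1-\delta$;
- two runs that share $r$ and are otherwise independent agree with probability at least $1-\rho$.

Both probabilities include the draw of $r$. The least budget that allows this is denoted $T^\star$.

### 2.2 Replicability in high dimension

Impagliazzo et al. (2022) proved a lower bound for one coin by controlling how fast the acceptance probability can vary with the bias. Hopkins et al. (2024) extended this to many coordinates through the Euclidean isoperimetric inequality, and theirs is the closest earlier work. Their $N$-coin lower bound loses logarithmic factors and covers non-adaptive learners only. They also give an adaptive learner with $\widetilde O(N^2/(\varepsilon\rho)^2)$ tosses.

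Later results include near-optimal composition theorems (Banihashem et al., 2026), information-theoretic lower bounds for mean estimation from complete records (arXiv:2612.46744), and efficient hypothesis selection from a single distribution (Aamand et al., 2026).

### 2.3 Replicability in bandits and reinforcement learning

Esfandiari et al. (2023) study replicable regret minimization, where the whole sequence of actions must be reproduced. For learning a policy from a generative model, Karbasi et al. (2023) obtain the dependence $S^2A^2$. Hopkins et al. (2025) improve it to $S^2A$ for finite horizons. They prove that this is optimal under parallel sampling, and give an $\widetilde\Omega(S^2)$ bound in the episodic model, where the learner cannot choose the state. For selection, their upper bound reads $\widetilde O(k^2m/(\varepsilon\rho)^2)$.

Several of our tools are classical. Exponential perturbations of a maximum are used by Kalai and Vempala (2005) and Miller et al. (2013). Our count of near ties is a form of the isolation lemma (Mulmuley et al., 1987), and Li et al. (2020) perturb rewards to separate optimal actions from the others. The elimination scheme follows Even-Dar et al. (2006).

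## 3. Simplicial Structure in Replicable Learners

We work in the following range of parameters.

**Assumption 3.1.** We have $k\ge1$, $m\ge2$, $0<\varepsilon\le1/8$ and $0<\delta\le\rho\le\rho_0$, where $\rho_0$ is a sufficiently small universal constant.

### 3.1 Replicability and the associated cells

The latent space is the orthant $[0,\infty)^{k\times m}$. We equip it with the law $\nu_\lambda$ of independent exponential coordinates of rate $\lambda$. A latent point $z$ defines the instance with means

$$\mu(z)_{sa}=\tfrac14+\min(z_{sa},\tfrac14).$$

Its arms are either all unit-variance Gaussian or all Bernoulli. We set $\kappa=1$ in the first case and $\kappa=4$ in the second.

**Definition 3.2.** Let $G_y(r,z)$ be the probability that the learner with seed $r$ returns $y$ on $\mu(z)$. For $x>0$, its *cells at level $x$* are
$$A_y=\{z:G_y(r,z)>\Phi(x)\}.$$
Its *confidence* is $X=\Phi^{-1}(\max_yG_y(r,z))$, a random variable under the independent draws of $r$ and $z\sim\nu_\lambda$.

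The next lemma says that distinct cells are far apart and that the learner often disagrees with itself outside them. It is the counterpart of the boundary lemma of Issenhuth et al. (2023). Let $h(x)=2\Phi(x)\Phi(-x)$.

**Lemma 3.3.** *For each seed, points in distinct cells at level $x$ are at $\ell_\infty$ distance greater than $2x/(\kappa\sqrt T)$. Moreover,*
$$\rho\ \ge\ \mathbb E\,h(\max(X,0))=\int_0^\infty|h'(x)|\,\mathbb P(X\le x)\,dx.\tag{1}$$

### 3.2 Optimality for replicable learners

We now ask how much measure separated cells can have. Some constraint must exclude a single cell that fills the space. In place of prescribed volumes, we use a constraint suggested by correctness: a selected arm should not lie at the bottom of its range.

**Theorem 3.4 (Optimality of simplicial clusters).** *Let $\eta>0$, and let $(A_y)_{y\in[m]^k}$ be Borel subsets of the orthant such that:*

1. *$\|z-z'\|_\infty>\eta$ whenever $z\in A_y$, $z'\in A_{y'}$ and $y\ne y'$;*
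2. *$z_{s,y_s}\ge\eta$ for all $s$ and all $z\in A_y$.*

*Then $\sum_y\nu_\lambda(A_y)\le e^{-k\lambda\eta}$. Equality holds for the truncated simplicial clusters*
$$A_y^\star=\big\{z:\ z_{s,y_s}>\eta+\max_{a\ne y_s}z_{sa}\ \text{ for all }s\big\}.$$

A correct learner satisfies the second condition outside a small event, which gives the following bound.

**Corollary 3.5.** *If $x>0$ and $0<\eta\le\min\{\varepsilon,\,2x/(\kappa\sqrt T)\}$, then*
$$\mathbb P(X>x)\le e^{-k\lambda\eta}+k\lambda\eta\cdot m\big(1-e^{-\lambda(\varepsilon+\eta)}\big)^{m-1}+2\delta.\tag{2}$$

The middle term stays small relative to $k\lambda\eta$ until $\lambda$ reaches about $(\log m)/\varepsilon$. The gap between the cells then has measure at least of order $k\log m/(\varepsilon\sqrt T)$, and by (1) this must be $O(\rho)$. Our main theorem shows that replicability has no other cost.

**Theorem 3.6 (Sample complexity).** *Under Assumption 3.1,*
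$$T^\star=\Theta\Big(\frac{km\log(k/\delta)}{\varepsilon^2}+\frac{k^2\log^2m}{\varepsilon^2\rho^2}\Big).\tag{3}$$
*The upper bound is attained in polynomial time for all $1$-sub-Gaussian arms. The lower bound already holds for Bernoulli arms, and for unit-variance Gaussian arms.*

Since Theorem 3.4 is exact, it also determines the constant.

**Theorem 3.7 (Leading constant).** *Consider unit-variance Gaussian arms and a sequence of parameters satisfying Assumption 3.1, with $m\to\infty$, $\rho\to0$ and $\delta=o(\rho)$. If the first term of (3) is negligible compared with the second, then*
$$T^\star=\Big(\frac4\pi+o(1)\Big)\frac{k^2\log^2m}{\varepsilon^2\rho^2}.$$

The hypotheses hold, for example, with $\rho=1/m$, $\delta=\rho^2$ and any $k$. All proofs are in Appendix A.

**What if the task is to test $N$ coins?** Here the learner must label every coin, and the label must be right whenever the bias is outside $(\frac12-\varepsilon,\frac12+\varepsilon)$. Selecting between each coin and the constant $\frac12$, to accuracy $\varepsilon/2$, solves this task. Conversely, two Bernoulli arms simulate a coin of bias $\frac12+\frac12(\mu_1-\mu_2)$: sample one of them at random, and flip the outcome if it is the second. A coin tester therefore solves selection to accuracy $2\varepsilon$. For $\varepsilon\le1/16$, the adaptive complexity is thus
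$$\Theta\Big(\frac{N\log(N/\delta)}{\varepsilon^2}+\frac{N^2}{\varepsilon^2\rho^2}\Big).$$

**What if all arms are sampled equally often?** With $n$ samples per arm, the separation in Lemma 3.3 becomes $2x/(\kappa\sqrt n)$ in Euclidean distance. The proof of Theorem 3.4 only needs to exclude the differences $\eta(e_y-e_{y'})$, whose Euclidean norm is at most $\eta\sqrt{2k}$. The second lower bound therefore applies to $2kn$, and the total budget is $\Omega(k^2m\log^2m/(\varepsilon\rho)^2)$. For small $\rho$, adaptivity saves a factor of order at least $m$.

### 3.3 Building an optimal learner

The learner uses its seed to translate a simplicial cluster, and then finds the cell that contains the instance. Near a typical boundary point only two arms compete, so precise estimates are rarely needed for more than two arms.

We use Median Elimination (Even-Dar et al., 2006) as a subroutine. Given $n$ arms, an accuracy $\alpha\le1$ and $p\le1/2$, it always draws $O(n\alpha^{-2}\log(1/p))$ samples and returns an $\alpha$-optimal arm with probability at least $1-p$. Its analysis uses only Hoeffding's bound, so it applies to $1$-sub-Gaussian arms.

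**Random simplicial cluster.** Fix $\sigma\in(0,1/2]$ and set
$$B=(1-\sigma)\varepsilon,\qquad L=\log(1+m/\sigma),\qquad\lambda=L/B.$$
From the seed, draw independent variables $\xi_{sa}$ with density proportional to $e^{-\lambda t}$ on $[0,B]$. The *score* of an arm is $\theta_{sa}=\mu_{sa}+\xi_{sa}$, and it can be sampled by adding $\xi_{sa}$ to a sample of the arm. The target answer is $y^\star_s=\arg\max_a\theta_{sa}$. It is almost surely unique, it is $B$-optimal, and it does not depend on the samples.

**Shortlisting.** Fix $0<p\le q\le1/2$. Put $\eta_j=2^{-j}B/16$ for $j\ge0$, and $M_j=3(e^{8\lambda\eta_j}-1)$ for $j\ge1$. Since $M_1>1$, there is a largest $J\ge1$ with $M_J>q$. Let $g=\lceil M_1/p\rceil$ and $M_0=\min(m,g)$. In each task, proceed as follows.

1. Assign the arms independently and uniformly to $g$ groups. In each nonempty group, run Median Elimination on the scores with accuracy $B/4$ and failure probability $p$. The winners form the list.
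2. For $j=0,\dots,J$, if the list has at least two arms, draw $n_j=\lceil4\eta_j^{-2}\log(2M_j/p)\rceil$ new samples of each. Keep the arms whose empirical score is within $2\eta_j$ of the largest.

The total number of samples in rounds $j\ge1$ is capped as specified in Lemma A.2. If the cap is reached, shortlisting stops. The learner then takes one candidate from each list.

**Verification.** In each task, run Median Elimination on the original means with accuracy $\sigma\varepsilon/4$, obtaining an arm $b$. Estimate the means of $b$ and of the candidate $c$ to within $\sigma\varepsilon/8$. Give each of these three steps failure probability $\delta/(24k)$. Return $c$ if $\hat\mu_c\ge\hat\mu_b-B-\sigma\varepsilon/2$, and return $b$ otherwise.

## 4. Application to Reinforcement Learning

Consider a Markov decision process with $k\ge3$ states, $m$ actions, known rewards in $[0,1]$ and discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. One sample from the generative model is the next state after a chosen state-action pair. The learner must replicably return a deterministic policy whose value is within $\varepsilon$ of optimal at every state, with probability at least $1-\delta$.

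**Theorem 4.1.** *Under Assumption 3.1, there is a $\rho$-replicable learner with budget*
$$\widetilde O\Big(\frac{H^7}{\varepsilon^2}\Big(km+\frac{k^2}{\rho^2}\Big)\Big),$$
*where $\widetilde O$ hides logarithms of $k,m,H,1/\varepsilon$ and $1/\delta$. Every $\rho$-replicable learner needs a budget at least of order (3).*

For fixed $\gamma$, the two bounds match up to logarithms. The product $k^2m$ is thus a consequence of parallel sampling. Once a state has a single plausible action, the learner only needs to sample it along trajectories started from the few states that remain undecided.

## 5. Conclusion

We have determined the sample complexity of replicable selection under adaptive sampling. Adaptivity leaves the quadratic dependence on the number of tasks intact, but reduces the dependence of that term on the number of arms to $\log^2m$. The lower bound and the algorithm both come from the simplicial cluster, which is why their leading constants agree.

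**Limitations.** The constant $4/\pi$ is asymptotic, and we do not determine the constant for fixed $m$ or fixed $\rho$. Theorem 4.1 does not determine the dependence on the horizon and does not cover episodic exploration. The study is purely theoretical.

## A. Technical Results: Proofs

We use that $h$ decreases on $[0,\infty)$, that $h(1)>1/4$, and that for independent standard normals $Z,Z'$,
$$\int_0^\infty x|h'(x)|\,dx=\int_0^\infty h(x)\,dx=\tfrac12\mathbb E|Z-Z'|=\frac1{\sqrt\pi}.\tag{4}$$

### A.1 Proof of Lemma 3.3

**Separation.** The argument is an instance of Gaussian composition (Dong et al., 2022). Fix the seed and two Gaussian instances with $D=\|\mu-\mu'\|_\infty>0$. Put $c_i=(\mu'_i-\mu_i)/D$ for each arm $i$. If the learner requests arm $i$ at time $t$, give it
$$\mu_i+c_iW_t+\sqrt{1-c_i^2}\,W'_t,$$
where the $W'_t$ are independent standard normals. Independent variables $W_t\sim N(0,1)$ reproduce the instance $\mu$, and $W_t\sim N(D,1)$ reproduce $\mu'$.

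The answer is therefore a randomized function of $(W_1,\dots,W_T)$, a Gaussian vector whose two possible means are at distance $D\sqrt T$. By the Neyman–Pearson lemma, every event $E$ about the answer satisfies
$$\mathbb P_{\mu'}(E)\ge\Phi\big(\Phi^{-1}(\mathbb P_\mu(E))-D\sqrt T\big).$$

A Bernoulli sample of mean $u$ is the indicator that an $N(\Phi^{-1}(u),1)$ sample is positive. The function $\Phi^{-1}$ is $4$-Lipschitz on $[1/4,1/2]$, and $z\mapsto\mu(z)$ is $1$-Lipschitz. In both models, we obtain
$$G_y(r,z')\ge\Phi\big(\Phi^{-1}(G_y(r,z))-\kappa\sqrt T\,\|z-z'\|_\infty\big).$$
If $z\in A_y$ and $z'\in A_{y'}$ with $y\ne y'$, then $G_y(r,z)>\Phi(x)$ and $G_y(r,z')<\Phi(-x)$. The separation follows.

**Disagreement.** Given $(r,z)$, two runs disagree with probability $1-\sum_yG_y^2$. Let $u=\max_yG_y$. If $u\ge1/2$, this probability is at least $1-u^2-(1-u)^2=h(X)$. Otherwise it is at least $1-u>h(0)$. Averaging gives (1). ∎

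### A.2 Proof of Theorem 3.4

Translate each cell in its own direction, setting $A'_y=A_y-\eta e_y$. By the second condition, $A'_y$ lies in the orthant. The translation lowers the sum of the coordinates by $k\eta$, so
$$\nu_\lambda(A'_y)=e^{k\lambda\eta}\,\nu_\lambda(A_y).$$

Suppose that $A'_y$ and $A'_{y'}$ meet for some $y\ne y'$. Then there are $z\in A_y$ and $z'\in A_{y'}$ with $z-z'=\eta(e_y-e_{y'})$. This vector has $\ell_\infty$ norm $\eta$, contradicting the first condition. The translated cells are thus disjoint, and their measures sum to at most one.

The sets $A^\star_y$ clearly satisfy the second condition. For the first, take $z\in A^\star_y$, $z'\in A^\star_{y'}$ and a task with $a=y_s\ne y'_s=b$. Then $(z_{sa}-z'_{sa})-(z_{sb}-z'_{sb})>2\eta$, so $\|z-z'\|_\infty>\eta$. Their translates cover every point that has a unique maximum in each task, which gives equality. ∎

### A.3 Proof of Corollary 3.5

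If $X>x$, a unique answer $y$ has $G_y(r,z)>\Phi(x)>1/2$. We distinguish three cases.

1. *The answer $y$ is not $\varepsilon$-optimal.* The learner then errs with conditional probability above $1/2$. This case has probability at most $2\delta$.
2. *The answer $y$ is $\varepsilon$-optimal and $z_{s,y_s}<\eta$ for some $s$.* For every $a$ we have $\min(z_{sa},1/4)<\varepsilon+\eta\le1/4$. Task $s$ therefore has one coordinate below $\eta$ and all others below $\varepsilon+\eta$. By a union bound, this has probability at most $km\lambda\eta(1-e^{-\lambda(\varepsilon+\eta)})^{m-1}$.
3. *We have $z_{s,y_s}\ge\eta$ for all $s$.* By Lemma 3.3, for each seed, the corresponding parts of the cells satisfy both conditions of Theorem 3.4. This case has probability at most $e^{-k\lambda\eta}$. ∎

### A.4 Lower bounds in Theorems 3.6 and 3.7

For $b\in(0,1)$, define
$$\ell_b(m)=-\log\big(1-(b/m)^{1/(m-1)}\big),\qquad\text{so that}\qquad m\big(1-e^{-\ell_b(m)}\big)^{m-1}=b.$$
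For fixed $b$, this quantity is positive for every $m\ge2$, and $\ell_b(m)/\log m\to1$. Hence $\ell_b(m)\ge c_b\log m$ for some $c_b>0$.

**The second term of (3).** Take $\lambda=\ell_{1/4}(m)/(2\varepsilon)$, $u=25\rho$ and $\eta=u/(k\lambda)$. If $\rho_0$ is small enough, then $u\le1$ and $\eta\le\varepsilon$. By (1), $\mathbb P(X\le1)\le4\rho$.

If we had $\eta\le2/(\kappa\sqrt T)$, then (2) with $x=1$ would give
$$1-4\rho\le e^{-u}+\frac u4+2\delta\le1-\frac u4+2\rho.$$
This means $u\le24\rho$, which is false. Therefore $T>4/(\kappa\eta)^2=\Omega(k^2\log^2m/(\varepsilon\rho)^2)$.

**The first term of (3).** This part does not use replicability. For $y\in[m]^k$, define an instance as follows. In task $s$, arm $1$ has mean $\frac12$. If $y_s\ne1$, arm $y_s$ has mean $\frac12+2\varepsilon$. All remaining arms have mean $\frac12-2\varepsilon$. The only $\varepsilon$-optimal answer is $y$.

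If $y_s=1$ and $a\ne1$, let $y^{sa}$ be $y$ with entry $s$ changed to $a$. The two instances differ in one arm, with Kullback–Leibler divergence at most $100\varepsilon^2$ per sample. Let $T_{sa}$ count the samples of that arm, and let $Y$ be the answer. The chain rule and data processing (Kaufmann et al., 2016) give
$$100\varepsilon^2\,\mathbb E_yT_{sa}\ge\mathbb P_y(Y=y)\log\frac1{\mathbb P_{y^{sa}}(Y=y)}-\log2.$$
Since $\mathbb P_y(Y=y)\ge1/2$, we get $\mathbb P_{y^{sa}}(Y=y)\ge\frac14\exp(-200\varepsilon^2\mathbb E_yT_{sa})$.

Let $w$ be the product law under which each entry is $1$ with probability $1/2$ and is otherwise uniform on $\{2,\dots,m\}$. Then $w(y^{sa})=w(y)/(m-1)$. For each instance, count only the wrong answers obtained by resetting one entry to $1$. These answers are distinct, so
$$\delta\ge\sum_y\ \sum_{s:y_s=1}\ \sum_{a\ne1}\frac{w(y)}{m-1}\,\mathbb P_{y^{sa}}(Y=y).$$
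The weights sum to $k/2$, and the weighted sum of the $\mathbb E_yT_{sa}$ is at most $T/(m-1)$. Jensen's inequality yields
$$\delta\ge\frac k8\exp\Big(-\frac{400\varepsilon^2T}{k(m-1)}\Big).$$
For $\delta\le1/64$, this gives $T=\Omega(km\log(k/\delta)/\varepsilon^2)$.

**The leading constant.** Fix $b\in(0,1)$ and take $\lambda=\ell_b(m)/((1+b)\varepsilon)$. Suppose that $T^\star\le Ck^2\lambda^2/\rho^2$ along a subsequence, for a constant $C$. Fix $x_0>0$, and for $0<x\le x_0$ set
$$\eta=\frac{2x\rho}{\sqrt C\,k\lambda}\le\frac{2x}{\sqrt{T^\star}}.$$
Eventually $\eta\le b\varepsilon$. Since $\delta=o(\rho)$, inequality (2) gives, uniformly in $x\le x_0$,
$$\mathbb P(X\le x)\ge(1-b)\frac{2x\rho}{\sqrt C}-o(\rho).$$
Insert this in (1), divide by $\rho$, pass to the limit, and then let $x_0\to\infty$. By (4), we obtain $C\ge4(1-b)^2/\pi$. Since $\lambda\sim\log m/((1+b)\varepsilon)$, letting $b\to0$ proves the lower bound of Theorem 3.7. ∎

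### A.5 Upper bounds in Theorems 3.6 and 3.7

From here on, $\lambda$ is as in Section 3.3, and implied constants may depend on $\sigma$.

For $t\in[0,B]$, we have $\mathbb P(\xi>t)+\sigma/m=(1+\sigma/m)e^{-\lambda t}$. The left side is constant on each side of this interval. Consequently, for all $t\in\mathbb R$ and $\eta\ge0$,
$$\mathbb P(t-\eta\le\xi<t)\le(e^{\lambda\eta}-1)\big(\mathbb P(\xi>t)+\sigma/m\big).\tag{5}$$

In a given task, let $a^\star$ be the arm with the largest score, and call $\Delta_a=\theta_{a^\star}-\theta_a$ the *gap* of arm $a$. Let $N(\eta)$ count the arms $a\ne a^\star$ with $\Delta_a\le\eta$.

**Lemma A.1.** *For every instance, with $v=e^{\lambda\eta}-1$,*
$$\mathbb EN(\eta)\le(1+\sigma)v,\qquad\mathbb E\big[N(\eta)(N(\eta)-1)\big]\le4v^2.$$

*Proof.* Condition on all perturbations except $\xi_a$, and apply (5) with $t=\max_{b\ne a}\theta_b-\mu_a$. The conditional probability that $a$ is counted is at most $v$ times the sum of $\sigma/m$ and the conditional probability that $a=a^\star$. Summing over $a$ proves the first bound.

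The second bound is trivial for $m=2$. For $m\ge3$, let $N^{-a}$ be the count after deleting arm $a$. It does not depend on $\xi_a$, and it equals $N-1$ when $a$ is counted. The same conditioning gives
$$\mathbb E[N(N-1)]\le v\sum_a\mathbb E\big[N^{-a}(\mathbf 1_{a=a^\star}+\sigma/m)\big]\le v\,\mathbb EN^{-a^\star}+\sigma(1+\sigma)v^2.$$
The variable $N^{-a^\star}$ counts the arms outside the top two whose score is within $\eta$ of the second largest. Apply (5) to each arm, now using the second largest of the other scores as the threshold. The probabilities of being in the top two sum to $2$, so $\mathbb EN^{-a^\star}\le(2+\sigma)v$. Since $\sigma\le1/2$, the bound follows. ∎

Put $\eta_\ast=4\eta_J=8\eta_{J+1}$. By the choice of $J$, we have $3(e^{\lambda\eta_\ast}-1)\le q$.

**Lemma A.2.** *The cap can be chosen so that shortlisting always uses*
$$O\Big(\frac1{\varepsilon^2}\Big[km\log\frac1p+\frac{L^2\log(2q/p)}{pq}+\Big(\frac{\log(1/p)}p\Big)^{3/2}\Big]\Big)\tag{6}$$
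*samples. With probability at least $1-5kp$, every final list contains its arm $a^\star$ and only arms of gap at most $\eta_\ast$.*

*Proof.* We first study one task without the cap.

**Accuracy.** By Lemma A.1, $\mathbb EN(8\eta_j)\le M_j/2$ for $j\ge1$. Since $8\eta_1=B/4$, the probability that another arm of gap at most $B/4$ shares the group of $a^\star$ is at most $M_1/(2g)\le p$. Thus $a^\star$ enters the list with probability at least $1-2p$.

Call the run *clean* as long as $a^\star$ has entered the list and every estimate made in a round $j$ has error at most $\eta_j$. A clean round $j$ keeps $a^\star$ and removes all arms of gap greater than $4\eta_j$. For $j\ge1$, a run that is clean before round $j$ therefore samples at most $2N(8\eta_j)$ arms in that round, because a list with one arm is not sampled. This number has expectation at most $M_j$. Round $0$ samples at most $M_0$ arms.

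Given the past, an estimate in round $j$ is inaccurate with probability at most $2e^{-n_j\eta_j^2/2}\le p^2/(2M_j^2)$. The run thus stops being clean in round $j$ with probability at most $p^2/(2M_j)$. By convexity, $M_j\ge2M_{j+1}$ for $j\ge1$, so
$$M_j>2^{J-j}q\qquad(1\le j\le J).\tag{7}$$
Round $0$ contributes at most $p$, and by (7) the later rounds together contribute at most $p$. The whole run is clean with probability at least $1-4p$.

**Early samples.** Grouping costs $O(m\varepsilon^{-2}\log(1/p))$ samples, and so does round $0$. Indeed, if $m\le p^{-2}$, then $\log(2M_0/p)=O(\log(1/p))$. Otherwise $M_0=O(m^{1/4}/p)=O(m^{3/4})$, so $M_0\log(2M_0/p)=O(m)$.

**Late samples.** Let $R$ count the samples in rounds $1,\dots,J$. Then $\mathbb E[R\,\mathbf 1_{\rm clean}]\le\sum_{j=1}^JM_jn_j$. Write $x_j=8\lambda\eta_j=2^{-j-1}L$.

- If $x_j\le1$, then $M_j\le6x_j$, so $M_jn_j=O(\lambda^2\log(2M_j/p)/M_j)$. By (7), these terms sum to $O(\lambda^2\log(2q/p)/q)$.
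- At most $\log_2L$ rounds have $x_j>1$. In these rounds $M_j\le3e^{L/4}$ and $\eta_j^{-2}\le64\lambda^2$. They contribute $O(\varepsilon^{-2}e^{L/4}L^4\log(1/p))$ in total.

Hence $\mathbb E[R\,\mathbf 1_{\rm clean}]\le\bar R$, where
$$\bar R=\frac{C}{\varepsilon^2}\Big(\frac{L^2\log(2q/p)}q+m^{1/3}\log\frac1p\Big)$$
for a constant $C$. Cap the late samples of all tasks together at $\bar R/p$. By Markov's inequality, the probability that all uncapped runs are clean but exceed this cap is at most $kp$. Finally, $m^{1/3}t\le m+t^{3/2}$ for $t=\log(1/p)/p$, which gives (6). ∎

**Correctness.** Verification uses $O(km\varepsilon^{-2}\log(k/\delta))$ samples, and all its steps succeed with probability at least $1-\delta/8$. Suppose that they do. The fallback arm $b$ is $\varepsilon$-optimal. An accepted candidate satisfies
$$\mu_c\ge\mu_b-B-\tfrac34\sigma\varepsilon\ge\max_a\mu_a-\varepsilon.$$
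The answer is therefore correct whatever happened during shortlisting. Moreover, a candidate of gap at most $\sigma\varepsilon/4$ has $\mu_c\ge\max_a\mu_a-B-\sigma\varepsilon/4$, and is accepted.

**Proving the upper bound of Theorem 3.6.** Take $\sigma=1/2$ and $p=q=\rho/(20k)$. The probability that some task has $N(\eta_\ast)\ge1$ is at most $kq/2$. A run therefore returns $y^\star$ except with probability
$$5kp+kq/2+\delta/8\le\rho/2.$$
Two runs with the same seed share $y^\star$, so they agree with probability at least $1-\rho$. Adding the cost of verification to (6) gives (3). ∎

**Proving the upper bound of Theorem 3.7.** Fix $\sigma$ and take $p=\rho^{1.1}/k$ and $q=\rho^{2/3}/k$. Under the hypotheses, both (6) and the cost of verification are $o(k^2\log^2m/(\varepsilon\rho)^2)$. Eventually, we also have $\eta_\ast\le q/(3\lambda)\le\sigma\varepsilon/4$.

Let $T'$ be the smallest even integer that is at least $(1+\sigma)^3\,4k^2\lambda^2/(\pi\rho^2)$. We add one step before verification. If one list has two arms and all others have one, draw $T'/2$ new samples of each of the two arms and take the one with the larger empirical score as the candidate.

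Let $\mathcal N(\eta)$ be the sum of $N(\eta)$ over all tasks. By Lemma A.1 and independence between tasks,
$$\mathbb P(\mathcal N(\eta_\ast)\ge2)=O(k^2q^2)=o(\rho).$$
Let $f(r)$ be the probability, given the seed, that the conclusion of Lemma A.2 or a verification step fails. Then $\mathbb Ef\le5kp+\delta/8=o(\rho)$.

If $\mathcal N(\eta_\ast)=0$, two runs disagree with probability at most $2f$. If $\mathcal N(\eta_\ast)=1$, let $\Delta$ be the gap of the single competitor. Barring failure, a run returns either $y^\star$ or the answer that uses this competitor. The latter has probability $u\le\Phi(-\Delta\sqrt{T'}/2)\le1/2$. The disagreement probability is then at most
$$1-(1-u-f)^2-u^2\le2u(1-u)+2f\le h(\Delta\sqrt{T'}/2)+2f.$$

We now average over the seed. By Lemma A.1 and (4), the disagreement probability is at most
$$\int_0^\infty|h'(x)|\ \mathbb E\,\mathcal N\Big(\min\Big\{\eta_\ast,\frac{2x}{\sqrt{T'}}\Big\}\Big)dx+o(\rho)\le(1+\sigma)e^{\lambda\eta_\ast}\frac{2k\lambda}{\sqrt{\pi T'}}+o(\rho).$$
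Since $\lambda\eta_\ast\to0$, this is at most $\rho/\sqrt{1+\sigma}+o(\rho)$, which is eventually below $\rho$. The total budget is $(1+o(1))T'$, and $\lambda\sim\log m/((1-\sigma)\varepsilon)$. Letting $\sigma\to0$ completes the proof. ∎

### A.6 Proof of Theorem 4.1

**Lower bound.** Use two absorbing states with rewards $1$ and $0$. In each of the other $k-2$ states the reward is $0$, and action $a$ leads to the first absorbing state with probability $\mu_{sa}$ and to the second otherwise. Its value is $\gamma H\mu_{sa}$, and $\gamma H\ge1$. An $\varepsilon$-optimal policy therefore solves selection with Bernoulli arms, and Theorem 3.6 applies.

**Perturbing the rewards.** Draw $\xi$ as in Section 3.3, with $\sigma=1/2$ and with $\varepsilon/H$ in place of $\varepsilon$, so that $B=\varepsilon/(2H)$. Add $\xi_{sa}$ to each reward $R_{sa}$. Let $V,Q\in[0,2H]$ be the optimal value functions of the perturbed process, and put $\Delta_{sa}=V(s)-Q(s,a)$.

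Fix $(s,a)$ and condition on the other perturbations. Let $V^\circ$ be the optimal value when action $a$ is deleted at $s$. With $P_{sa}$ the transition law, set
$$t=V^\circ(s)-R_{sa}-\gamma P_{sa}V^\circ.$$

- If $\xi_{sa}<t$, then $V^\circ$ solves the full Bellman equation, so $\Delta_{sa}=t-\xi_{sa}$.
- If $\xi_{sa}>t$, then $V^\circ$ does not solve it, so $V\ne V^\circ$ and every optimal deterministic policy uses $a$ at $s$.

The optimal policy $\pi^\star$ is thus almost surely unique. Summing (5) over all pairs gives
$$\mathbb E\,\#\{(s,a):0<\Delta_{sa}\le\eta\}\le\tfrac32k(e^{\lambda\eta}-1).\tag{8}$$

**Elimination.** Define $\eta_j$ and $M_j$ as before, and let $J$ be the largest index with $M_J>\rho/(4k)$. Each state starts with the list of all its actions. In round $j=0,\dots,J$, let $U$ be the set of states with at least two listed actions. We estimate $Q$ to within $\eta_j$ at the listed pairs of these states, and keep the actions within $2\eta_j$ of the empirical best. If the estimates are accurate, $\pi^\star$ stays listed and all remaining gaps are at most $4\eta_j$.

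**Estimating $Q$.** Suppose that $\pi^\star$ is still listed. From each listed pair $(s,a)$ with $s\in U$, draw $n$ trajectories that follow the unique listed action outside $U$. Stop each one at its first time $\tau\ge1$ in $U$, or after $K=\lceil H\log(4H^2/\eta_j)\rceil$ steps. For a function $F$ on these pairs, let $(\mathcal TF)(s,a)$ be the empirical average of
$$\sum_{t<\min(\tau,K)}\gamma^t(R_{s_ta_t}+\xi_{s_ta_t})+\mathbf 1_{\tau\le K}\,\gamma^\tau\max_{a'\text{ listed at }s_\tau}F(s_\tau,a').$$
The operator $\mathcal T$ is a $\gamma$-contraction for the sup norm, and our estimate $\hat Q$ is its fixed point.

For $F=Q$, the displayed variable lies in $[0,2H]$. Since the trajectories follow $\pi^\star$ outside $U$, its mean is within $2H\gamma^K\le\eta_j/(2H)$ of $Q(s,a)$. By Hoeffding's inequality and a union bound, $n=\widetilde O(H^4/\eta_j^2)$ ensures $\|\mathcal TQ-Q\|_\infty\le\eta_j/H$, except with probability $\delta/(8(J+1))$. Contraction then gives $\|\hat Q-Q\|_\infty\le\eta_j$. The cost is $\widetilde O(H^5/\eta_j^2)$ samples per pair.

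**Budget.** Round $0$ costs $\widetilde O(kmH^7/\varepsilon^2)$. On runs that are accurate so far, (8) bounds the expected number of pairs treated in round $j\ge1$ by $kM_j$. Splitting the rounds as in Lemma A.2, their expected cost on accurate runs is
$$\widetilde O\big(H^5\lambda^2(km^{1/4}+k^2/\rho)\big),\qquad\text{where }\lambda=\widetilde O(H/\varepsilon).$$
Cap this cost at $8/\rho$ times the bound. When the rounds end or the cap is reached, return any policy made of listed actions. The stated budget follows from $km^{1/4}/\rho\le\sqrt m+k^2/\rho^2$.

**Guarantees.** If round $0$ is accurate, all listed actions have gap at most $B/4$. Any listed policy then loses at most $HB/4$ in the perturbed process, and at most $5HB/4\le\varepsilon$ in the original one. This proves correctness.

The learner returns $\pi^\star$ unless an estimate is inaccurate, the cap is reached, or some positive gap is at most $4\eta_J$. These events have total probability at most $\delta/8+\rho/8+\rho/8\le\rho/2$. Two runs with the same seed therefore agree with probability at least $1-\rho$. ∎
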